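# On Exact Capacity Formulas for Square Channels with Weak Memory and a Phase Transition in Two-Dimensional Recording

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider channels with equal input and output alphabets that are close to a nonsingular memoryless channel whose optimal input uses every letter. The memory is either finite-range interference on $\mathbb Z^d$ or rare error bursts at hidden positions on $\mathbb Z$. When it is weak enough, we show that the capacity is the sum of an explicit, exponentially convergent series involving no optimization. Exactly one stationary input achieves it, and this input is a Gibbs measure. The result covers the dependent insertion-deletion channel of bit-patterned media recording when the insertion probability is below a threshold depending on the deletion probability. There, the upper bounds of Nguyen and Armand converge exponentially fast.

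In two dimensions, uniqueness can fail when the memory is strong. We construct a family of binary bit-symmetric channels with positive transition probabilities that has two regimes. In one, the optimal stationary input is unique. In the other, every ergodic optimal input breaks bit-symmetry, and even the optimal output is not unique. We also construct a noisy two-dimensional channel whose capacity, for small write noise, is given by Onsager's formula.

## I. Background

The capacity of a channel with memory is defined by an optimization over random processes. For the channels on $\mathbb Z^d$ considered here it is

$$C=\sup_{\text{stationary }\mu}I(\mu),\qquad I(\mu)=\lim_{\Lambda\uparrow\mathbb Z^d}\frac{1}{|\Lambda|}I(X_\Lambda;Y_\Lambda),\tag{1}$$

where $\Lambda$ runs through cubes. Nguyen and Armand [1] used the stationarity in (1) to obtain convex upper bounds for a bit-patterned media recording channel, and observed numerically that the bounds converge quickly. They asked whether the optimal input is unique, and whether ergodicity and bit-symmetry can be imposed on the input together. We address these questions for stationary inputs attaining (1), along with the larger question of when (1) can be solved exactly.

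With finite alphabets, known exact solutions rely on special structure, as for the Gilbert–Elliott channel [2] and the POST channel [3]. Otherwise one optimizes numerically over Markov inputs [4], [5]. In two dimensions, even the information rate of a fixed input is usually bounded or estimated by simulation [6], [7].

For memoryless channels there is a classical formula of Muroga [8]. Let $W$ be a nonsingular square channel matrix, with rows indexed by inputs, and let $H_W(x)$ be the entropy of row $x$. Put

$$\phi=W^{-1}H_W,\quad \mathsf M(W)=\log\sum_ye^{-\phi(y)},\quad Q=e^{-\phi-\mathsf M(W)},\quad P=(W^\top)^{-1}Q.\tag{2}$$

Every row of $W$ has divergence $\mathsf M(W)$ from $Q$. Hence every input law $P'$ satisfies

$$I(P',W)=\mathsf M(W)-D(W^\top P'\,\|\,Q).\tag{3}$$

We call $W$ *regular* if all entries of $P$ are positive. Its capacity is then $\mathsf M(W)$, achieved by $P$. The noiseless channel is regular, as is every $2\times2$ channel with distinct rows.

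On long blocks of a channel with memory, the obstacle is the positivity of $P$. It holds for the POST channels of [3]. It fails for the trapdoor channel, where (2) gives only an upper bound [9]. A continuity argument proves positivity only in a parameter range that depends on the block length.

Our approach is to show that the inverse channel maps the exponential of a small local energy to another such exponential. This gives positivity on all blocks at once. The closest precedent is in rate-distortion theory, where weak *independent* noise was removed from a Gibbs field by Hajek and Berger [10], Bassalygo and Dobrushin [11] and Newman [12]. Here the noise has memory and depends on the input, and the output field has to be constructed from the channel.

### A. Mathematical Conventions

Logarithms are natural, $h_2$ is the binary entropy function and $\bar H$ is the entropy rate. The alphabet $\mathcal A$ has $m$ letters. The norm of a function is its supremum norm, and the norm of a matrix is its largest absolute row sum. Connectivity in $\mathbb Z^d$ refers to nearest neighbors, and distance is $\ell^\infty$ distance.

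A *family* $F=(F_S)$ is a translation-invariant collection indexed by the finite nonempty connected sets $S\subset\mathbb Z^d$. Its members are numbers, functions on $\mathcal A^S$, or matrices acting on the coordinates in $S$. We write

$$\|F\|_R=\sum_{S\ni0}R^{|S|}\|F_S\|.$$

A family $u$ of functions is an *interaction*. A function on $\mathcal A$ is regarded as a one-site interaction. For an interaction $u$, a family $K$ of numbers or matrices, and a finite set $\Lambda$, put

$$u_\Lambda=\sum_{S\subseteq\Lambda}u_S,\qquad A_\Lambda(K)=\sum_{\{S_1,\dots,S_k\}}K_{S_1}\cdots K_{S_k}.$$

The last sum is over collections of pairwise disjoint subsets of $\Lambda$, including the empty collection. The subscript $\Lambda$ on an interaction always denotes the partial sum.

We use the following facts about a real interaction with $\|u\|_1<\infty$ [13, Chs. 8 and 15]. The pressure $\mathcal P(u)=\lim|\Lambda|^{-1}\log\sum_xe^{-u_\Lambda(x)}$ exists. For stationary $\mu$, put $\mu(u)=\lim|\Lambda|^{-1}\mathbb E_\mu u_\Lambda$. Then

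$$\mathsf d(\mu|u):=\mathcal P(u)-\bar H(\mu)+\mu(u)\ge0.$$

Equality holds exactly for the stationary Gibbs measures of $u$, and at least one exists. If $\sum_{S\ni0}(|S|-1)\|u_S\|<1$ (Dobrushin's condition), the Gibbs measure is unique and ergodic.

If $d=1$ and $\|u\|_R<\infty$ for some $R>1$, the Gibbs measure $\nu$ satisfies $\log\nu(x_\Lambda)=-u_\Lambda(x)-|\Lambda|\mathcal P(u)+O(1)$ on intervals. Moreover, $\log\nu(x_0|x_{-k}^{-1})$ converges uniformly and exponentially fast in $k$ [14]. Hence, for some $\rho<1$ and uniformly over stationary $\mu$,

$$\mathbb E_\mu\big[-\log\nu(X_0|X_{-k}^{-1})\big]=\bar H(\mu)+\mathsf d(\mu|u)+O(\rho^k).\tag{4}$$

### B. Definitions

Fix a regular $m\times m$ channel $w_0$, with row entropies $H_0$ and with $\phi_0,Q_0,P_0$ given by (2). Put

$$B_0=\operatorname{diag}(P_0)^{-1}(w_0^\top)^{-1}\operatorname{diag}(Q_0),\qquad \Gamma=\max\Big\{\|w_0^{-1}\|,\ \|(w_0^\top)^{-1}\|,\ \|B_0\|,\ \frac{\max P_0}{\min P_0}\Big\}.$$

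Then $B_0\mathbf 1=\mathbf 1$, and $\Gamma=1$ when $w_0$ is noiseless. We consider two classes of channels. Each has a *memory strength* $\delta$ and square block channels $W_\Lambda$, defined for all finite $\Lambda$.

**1) Interference channels on $\mathbb Z^d$.** Fix a cube $N$ centered at the origin. Given the input, the outputs are independent, with $Y_v\sim w(\cdot|X_{v+N})$. The strength is

$$\delta=\max_{x,y}|w(y|x_N)-w_0(y|x_0)|.$$

The block channel $W_\Lambda$ uses $w$ at the sites with $v+N\subseteq\Lambda$, and $w_0$ at the other sites.

**2) Burst channels on $\mathbb Z$.** A stationary renewal process cuts $\mathbb Z$ into blocks. It is independent of the input and hidden from both terminals. With probability $f_0>0$, a block is one plain site and passes through $w_0$. With probability $f_\ell$, it is a burst of length $\ell\ge1$ and passes through an arbitrary channel $V_\ell:\mathcal A^\ell\to\mathcal A^\ell$. Blocks are processed independently. Fix $R_*>\Gamma^{28}$, and put

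$$z_\ell=f_\ell/f_0^\ell,\qquad \delta=\sum_{\ell\ge1}\ell\,z_\ell\,\|V_\ell^\top\|\,R_*^\ell.$$

For an interval $\Lambda$, the channel $W_\Lambda$ is obtained by conditioning on cuts at both ends. A collection of disjoint bursts then has probability proportional to $\prod z_{|S|}$. For other finite $\Lambda$, take the product over its maximal intervals.

For channels of finite range, the construction of independent blocks with a random shift (see [1, App. B]) gives

$$C=\lim|\Lambda|^{-1}\max I(X;Y_\Lambda),\tag{5}$$

where the maximum is over all inputs. This is the operational capacity. For general burst channels we take (1) as the definition.

### C. DID Channel Model

The dependent insertion-deletion (DID) channel [15] is the binary channel $Y_i=X_{i-Z_i}$. Here $Z$ is a stationary Markov chain on $\{0,1\}$, independent of the input, with transition probabilities $p_i$ from 0 to 1 and $p_d$ from 1 to 0. The case $p_d=1$ is the grains channel of [16]. The operational capacity is (1), as shown in [1]. The same paper proves that it is the decreasing limit of

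$$C_L^{ub}=\sup_{\text{stationary }\mu}\big[H(Y_L|Y_1^{L-1})-H(Y_L|Y_1^{L-1},X_0^L,Z_0)\big].\tag{6}$$

### D. Summary of Contributions and Structure

Section II develops the inversion method. Section III proves the capacity formula and the uniqueness of the optimal stationary input for small $\delta$ (Theorem 4). Section IV applies this to the DID channel with $p_i$ small for given $p_d$, and allows weak substitution noise.

Sections V and VI concern strong memory in two dimensions. Theorem 6 proves spontaneous breaking of bit-symmetry for a family of binary channels, by a Peierls argument for mutual information. Theorem 7 realizes every finite-range system of $\pm1$ spins as a noisy channel over a larger alphabet, and gives a closed-form example. For noiseless constrained systems, non-uniqueness was proved by Burton and Steif [17]. Our channels have no input constraint.

## II. Inversion of Channels with Weak Memory

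### A. Heaps

A *heap* is a word $\xi=S_1\cdots S_k$ of finite connected sets, taken up to exchanges of adjacent disjoint sets. Its size is $|\xi|=k$ and its support is $\bar\xi=\bigcup S_j$. For a family $F$ we write $F_\xi=F_{S_1}\cdots F_{S_k}$. A heap is *connected* if the intersection graph of its sets is connected. It is a *pyramid* if all its words end in the same set. Pyramids are connected.

We need two formal identities, due to Cartier and Foata [18] and Viennot [19]:

$$A_\Lambda(-F)^{-1}=\sum_{\bar\xi\subseteq\Lambda}F_\xi,\qquad -\log A_\Lambda(-F)=\sum_{\text{pyramids},\ \bar\xi\subseteq\Lambda}\frac{F_\xi}{|\xi|}.\tag{7}$$

The first holds whenever members indexed by disjoint sets commute. The second holds for scalars. The next estimate uses the standard induction for hard-core partition functions; see [20].

**Lemma 1.** *Let $b$ be a family of nonnegative numbers with $\|b\|_R\le\beta<1$, and suppose $R'=(1-\beta)^2R\ge1$. Then $\sum_{\bar\xi\subseteq\Lambda}b_\xi<\infty$ for every finite $\Lambda$, and*

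$$\sum_{\xi\text{ connected},\ 0\in\bar\xi}b_\xi\,R'^{\,|\bar\xi|}\le\beta.$$

*Proof.* Put $\hat b_S=((1-\beta)R)^{|S|}b_S$ and $\Xi_\Lambda=A_\Lambda(-\hat b)$. We claim that $\Xi_\Lambda\ge(1-\beta)\Xi_{\Lambda\setminus v}>0$ for $v\in\Lambda$. Indeed,

$$\Xi_\Lambda=\Xi_{\Lambda\setminus v}-\sum_{v\in S\subseteq\Lambda}\hat b_S\,\Xi_{\Lambda\setminus S},$$

and induction on $|\Lambda|$ gives $\Xi_{\Lambda\setminus S}\le(1-\beta)^{-|S|}\Xi_{\Lambda\setminus v}$.

The claim also holds for $t\hat b$ with $0\le t\le1$. By (7), $1/A_\Lambda(-t\hat b)$ is a power series in $t$ with nonnegative coefficients. It has no singularity on $[0,1]$, so it converges at $t=1$ by Pringsheim's theorem.

Now split a heap covering the origin into its component $\xi$ at the origin and the remainder. This gives

$$\sum_{\xi\text{ connected},\ 0\in\bar\xi\subseteq\Lambda}\frac{\hat b_\xi}{\Xi_{\Lambda\setminus\bar\xi}}=\frac1{\Xi_\Lambda}-\frac1{\Xi_{\Lambda\setminus0}}\le\frac\beta{\Xi_\Lambda}.$$

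Use $\Xi_\Lambda/\Xi_{\Lambda\setminus\bar\xi}\ge(1-\beta)^{|\bar\xi|}$ and $\hat b_\xi\ge((1-\beta)R)^{|\bar\xi|}b_\xi$, and let $\Lambda$ grow. ∎

### B. The Inverse Preserves Gibbs Weights

**Proposition 2.** *Let $B$ be an $m\times m$ matrix with $B\mathbf 1=\mathbf 1$. Let $K$ be a family of matrices and $u$ an interaction, both possibly complex. Suppose*

$$\|K\|_R+\|u\|_{\|B\|R}\le\beta<1,\qquad 1\le R'\le(1-\beta)^4R.$$

*Then every $A_\Lambda(K)$ is invertible, and there is an interaction $\tilde u$ with $\|\tilde u\|_{R'}\le\beta$ such that*

$$A_\Lambda(K)^{-1}B^{\otimes\Lambda}e^{u_\Lambda}=e^{\tilde u_\Lambda}\quad\text{for all finite }\Lambda.\tag{8}$$

*The interaction $\tilde u$ is holomorphic in $(K,u)$, and it is real when the data are real.*

*Proof.* Put $b_S=\|K_S\|+\|B\|^{|S|}\|u_S\|$. Expand the inverse by (7) and the exponential by its Taylor series. Both series converge absolutely, the first by Lemma 1. The left side of (8) becomes the sum of

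$$(-1)^{|\xi|}K_\xi\,B^{\otimes\Lambda}\prod_S\frac{u_S^{n_S}}{n_S!}$$

over heaps $\xi$ and multisets $\mathbf n=(n_S)$ inside $\Lambda$.

Since $B\mathbf 1=\mathbf 1$, each term depends only on the coordinates covered by its sets. It factorizes over the components of the intersection graph of these sets. Let $\pi_T$ be the sum of the terms with one component and support $T$. At each configuration, the left side of (8) then equals the scalar $A_\Lambda(\pi)$.

To bound $\pi$, append the sets of $\mathbf n$ to $\xi$ in a fixed order, and color each set according to its origin. This maps the pairs $(\xi,\mathbf n)$ injectively to two-colored heaps, preserving support and connectivity. The terms belonging to all colorings of a heap $\xi'$ have total norm at most $b_{\xi'}$. Lemma 1 therefore gives $\|\pi\|_{(1-\beta)^2R}\le\beta$.

Define

$$\tilde u_T=-\sum_{\text{pyramids},\ \bar\xi=T}\frac{(-1)^{|\xi|}\pi_\xi}{|\xi|}.$$

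A second application of Lemma 1 gives $\|\tilde u\|_{R'}\le\beta$, and the second identity in (7) gives (8). All estimates were made term by term. Thus $\tilde u$ is an absolutely convergent sum of multilinear terms in $(K,u)$, which proves the last assertion. ∎

### C. Applicability to the Two Channel Classes

From now on put $R=\Gamma^2\lambda^3$. For interference channels take $\lambda=2$. For burst channels define $\lambda>1$ by $R^{14}=R_*$.

**Proposition 3.** *For small $\delta$, a channel of either class has a matrix family $K$, an interaction $h$ and numbers $a_\Lambda>0$ such that*

$$W_\Lambda=a_\Lambda^{-1}A_\Lambda(K)\,w_0^{\otimes\Lambda},\qquad H_{W_\Lambda}=(H_0+h)_\Lambda.\tag{9}$$

*The norms $\|K\|_R$, $\|K^\top\|_R$ and $\|h\|_R$ tend to zero with $\delta$, uniformly in the class. On cubes, the output of $W_\Lambda$ can be coupled with the true output so that the expected number of disagreements is $o(|\Lambda|)$, uniformly in the input.*

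*Proof.* Burst channels are treated in the Appendix. For an interference channel, write

$$(w\,w_0^{-1})(y|x_N)=1\{y=x_0\}+e(y|x_N),\qquad \max|e|=O(\delta).$$

The entries of $W_\Lambda(w_0^{-1})^{\otimes\Lambda}$ are products over sites. Expand each product according to the set of sites where the factor $e$ is chosen. Divide this set into clusters by joining sites whose windows $v+N$ overlap.

A cluster $F$ contributes a matrix acting on $F+N$, with absolute row and column sums at most $(m\max|e|)^{|F|}$. Let $K_S$ be the sum of these matrices over the clusters with $F+N=S$. This gives the first identity in (9), with $a_\Lambda=1$. There are $e^{O(j)}$ clusters of $j$ sites whose support contains the origin, and each support has at most $j|N|$ sites. Hence $\|K\|_R$ and $\|K^\top\|_R$ are $O(\delta)$.

The second identity holds with $h_{v+N}=H(w(\cdot|x_{v+N}))-H_0(x_v)$ and all other members zero. Finally, $W_\Lambda$ differs from the true channel only near the boundary of $\Lambda$. ∎

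## III. Capacity Theorem

For a finite connected set $T$ define, with $\mathsf M(W_\emptyset)=0$,

$$c_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,\mathsf M(W_S),$$

where $S$ runs over all subsets of $T$.

**Theorem 4.** *Fix a regular channel $w_0$, and fix $d$ and $N$ for interference channels or $R_*$ for burst channels. There is $\delta_0>0$ such that every channel of strength $\delta\le\delta_0$ has the following properties.*

1. *Every block channel $W_\Lambda$ is regular.*
2. *The capacity is*
$$C=\sum_{T\ni0}\frac{c_T}{|T|},\qquad\text{with}\qquad\sum_{T\ni0,\ |T|>n}|c_T|\le\lambda^{-n}\quad(n\ge1),\tag{10}$$
*where the sums are over connected sets. In particular, for $d=1$,*
$$\big|C-\mathsf M(W_{[1,n]})+\mathsf M(W_{[1,n-1]})\big|\le\lambda^{-n}.$$
3. *Exactly one stationary input achieves $C$. It is ergodic, and it is the Gibbs measure of an interaction $\Psi^*$ with $\|\Psi^*\|_\lambda<\infty$.*

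*Proof.* Call a norm *small* if it tends to zero with $\delta$, uniformly in the class.

*Step 1: the output interaction.* Apply Proposition 2 with $B$ the identity, $R'=\Gamma^2\lambda^2$, and the pair $(\zeta K,\ t(H_0+h))$. Its hypotheses hold for complex $|t|\le t_0$ and $|\zeta|\le\zeta_0$, where $t_0>0$ is fixed and $\zeta_0\to\infty$ as $\delta\to0$. Let $g(\zeta)$ be the derivative of $\tilde u$ in $t$ at $t=0$. Cauchy's estimate gives $\|g(\zeta)\|_{R'}\le1/t_0$.

By (9), $A_\Lambda(K)\mathbf 1=a_\Lambda\mathbf 1$. Differentiating (8) at $\zeta=1$ and at $\zeta=0$ therefore gives

$$g(1)_\Lambda=a_\Lambda A_\Lambda(K)^{-1}H_{W_\Lambda},\qquad g(0)=H_0+h.$$

The second equality uses the fact that an interaction is determined by its partial sums. By Schwarz's lemma, $\|g(1)-g(0)\|_{R'}\le2/(\zeta_0t_0)$. Thus $g(1)=H_0+h'$ with $\|h'\|_{\Gamma^2\lambda^2}$ small.

Put $\Phi_T=(w_0^{-1})^{\otimes T}h'_T$ and $\Phi^*=\phi_0+\Phi$. Then

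$$W_\Lambda^{-1}H_{W_\Lambda}=\Phi^*_\Lambda,\qquad \|\Phi\|_{\Gamma\lambda^2}\text{ is small}.\tag{11}$$

The output law $Q_\Lambda$ given by (2) is therefore proportional to $Q_0^{\otimes\Lambda}e^{-\Phi_\Lambda}$.

*Step 2: positivity.* Let

$$K'_S=\operatorname{diag}(P_0^{\otimes S})^{-1}K_S^\top\operatorname{diag}(P_0^{\otimes S}).$$

Since $\|K'_S\|\le\Gamma^{|S|}\|K_S^\top\|$, the norm $\|K'\|_{\lambda^2}$ is small. By (9), the vector $P_\Lambda=(W_\Lambda^\top)^{-1}Q_\Lambda$ is a positive multiple of

$$P_0^{\otimes\Lambda}\cdot A_\Lambda(K')^{-1}B_0^{\otimes\Lambda}e^{-\Phi_\Lambda}.$$

By Proposition 2 this equals $P_0^{\otimes\Lambda}e^{-\Psi_\Lambda}$, where $\Psi$ is real and $\|\Psi\|_\lambda$ is small. This proves part 1. Put $\Psi^*=-\log P_0+\Psi$.

*Step 3: the series.* We have

$$\mathsf M(W_\Lambda)=|\Lambda|\,\mathsf M(w_0)+\log\mathbb E_{Q_0^{\otimes\Lambda}}e^{-\Phi_\Lambda}.$$

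Apply Proposition 2 with $K=0$ and $B=\mathbf 1Q_0^\top$. The last logarithm is then the partial sum of a family of constants with small $\lambda$-norm. By Möbius inversion these constants are the $c_T$, apart from the term $\mathsf M(w_0)$ on single sites. This proves the tail bound in (10), and shows that the series equals $\lim\mathsf M(W_\Lambda)/|\Lambda|=\mathcal P(\Phi^*)$. For $d=1$, the terms with $|T|\le n$ sum to $\mathsf M(W_{[1,n]})-\mathsf M(W_{[1,n-1]})$.

*Step 4: the capacity.* Let $\mu$ be a stationary input with output $\eta$. By (3) and data processing,

$$\mathsf M(W_\Lambda)-I(\mu_\Lambda,W_\Lambda)=D(W_\Lambda^\top\mu_\Lambda\|Q_\Lambda)\le D(\mu_\Lambda\|P_\Lambda).$$

Now replace the output of $W_\Lambda$ by the true output, using the coupling in Proposition 3. By Fano's inequality, entropies and conditional entropies change by $o(|\Lambda|)$. So does the expectation of $u_\Lambda$ whenever $\|u\|_1<\infty$. Dividing by $|\Lambda|$, we obtain

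$$\mathcal P(\Phi^*)-I(\mu)=\mathsf d(\eta|\Phi^*)\le\mathsf d(\mu|\Psi^*).\tag{12}$$

The middle term is nonnegative, and the right side vanishes for a stationary Gibbs measure of $\Psi^*$. That measure is therefore optimal, and $C=\mathcal P(\Phi^*)$. This proves part 2.

*Step 5: uniqueness.* Both $\Phi^*$ and $\Psi^*$ satisfy Dobrushin's condition. By (12), all optimal stationary inputs have the same output. It remains to show that the output determines the input.

Let $u$ consist of the translates of an arbitrary function on a cube. Repeat Step 1 with $u$ in place of $H_0+h$, decreasing $t_0$ as needed. This gives an interaction $u'$ with $\|u'\|_1<\infty$ and $W_\Lambda u'_\Lambda=u_\Lambda$. Hence $\mu(u)=\eta(u')$, so $\eta$ determines every finite marginal of $\mu$. ∎

There are $e^{O(n)}$ connected sets of size at most $n$ through the origin. Thus (10) evaluates $C$ to accuracy $\alpha$ with $\alpha^{-O(1)}$ arithmetic operations, exponentials and logarithms, in any fixed dimension.

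## IV. Application to the DID Channel

**Corollary 5.** *For every $p_d\in(0,1]$ there is $p^*>0$ with the following property. If $p_i,\epsilon\le p^*$, the conclusions of Theorem 4 hold for the DID channel followed by a binary symmetric channel of crossover probability $\epsilon\ge0$. Its unique optimal stationary input is ergodic and bit-symmetric. For some $\rho<1$, Markov inputs of order $L$ achieve $C-O(\rho^L)$. When $\epsilon=0$, also $C_L^{ub}=C+O(\rho^L)$.*

*Proof.* Cut before each index $i$ with $Z_i=0$. This exhibits a burst channel with noiseless $w_0$ and

$$f_0=(1-p_i)(1-\epsilon),\qquad f_1=(1-p_i)\epsilon,\qquad f_\ell=p_ip_d(1-p_d)^{\ell-2}\quad(\ell\ge2).$$

A burst of length one flips its bit. A longer burst maps $x_1\cdots x_\ell$ to $x_1x_1x_2\cdots x_{\ell-1}$ and then adds the substitution noise. Thus $\|V_\ell^\top\|\le2$. Choose $R_*>1$ with $R_*(1-p_d)<1$. Then $\delta\to0$ as $p_i,\epsilon\to0$, and Theorem 4 applies. Bit-symmetry follows from uniqueness.

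Let $\mu_L$ be the order-$L$ Markov chain with the same $(L+1)$-symbol marginal as the optimal input. Apply (4) with $u=\Psi^*$, $\mu=\mu_L$ and $k=L$. The left side is $\bar H(\mu_L)$, so $\mathsf d(\mu_L|\Psi^*)=O(\rho^L)$. By (12), $C-I(\mu_L)=O(\rho^L)$.

Now let $\epsilon=0$, and let $\mu$ be any stationary input, with output $\eta$. Entropy is at most cross-entropy. Hence (4), applied to $\Phi^*$, and (12) give

$$H(Y_L|Y_1^{L-1})\le C+\big[\bar H(\eta)-I(\mu)\big]+O(\rho^L).\tag{13}$$

Given the input, $Y_i$ reveals $Z_i$ if $X_i\ne X_{i-1}$, and is deterministic otherwise. Let $k$ be the distance from $L$ back to the previous input transition, and put $\psi(k)=H(Z_k|Z_0)$. The bracket in (13) is the conditional entropy rate of the output, which equals

$$\mathbb E\big[1\{X_L\ne X_{L-1}\}\,\psi(k)\big].$$

(In [1] this is evaluated with $k$ geometric. That holds for symmetric first-order Markov inputs but not in general, so we keep the expectation.)

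The second entropy in (6) is the same expression with $\psi(\min(k,L))$ in place of $\psi(k)$. Since $\psi(k)$ converges exponentially fast, the two differ by an exponentially small amount, uniformly in $\mu$. With (13), this gives $C_L^{ub}\le C+O(\rho^L)$, after increasing $\rho$ if necessary. ∎

The identity $C(p_i,p_d)=C(p_d,p_i)$ of [15, Prop. 4] gives the DID capacity in the mirror-image region as well.

## V. A Phase Transition in Two Dimensions

We now consider a binary channel on $\mathbb Z^2$ in which the noise is stronger near the boundaries of magnetic domains. The alphabet is $\{\pm1\}$.

Let $\chi_v(x)$ be the majority of $x$ in the $3\times3$ window centered at $v$. A *wall* is a nearest-neighbor edge across which $\chi$ changes sign. The *noisy set* $\mathcal N(x)$ consists of the sites within distance $r$ of an endpoint of a wall. The channel flips the bits independently, with probability $\epsilon'$ on $\mathcal N(x)$ and $\epsilon$ elsewhere. This is a bit-symmetric interference channel. Write $\mathsf c(\epsilon)=\log2-h_2(\epsilon)$.

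**Theorem 6.** *Let $0<\epsilon<\epsilon_1\le1/2$ satisfy $\mathsf c(\epsilon_1)<\mathsf c(\epsilon)/4$. For every sufficiently large $r$, the following hold.*

1. *If $\epsilon'$ is close enough to $\epsilon$, depending on $r$, then the optimal stationary input is unique, ergodic and bit-symmetric.*
2. *If $\epsilon_1\le\epsilon'\le1/2$, then ergodic optimal inputs exist, and each satisfies $(\mathbb E\chi_0)^2\ge1/2$. In particular, none is bit-symmetric. Each such input and its negation are optimal and have different output laws.*

*Proof.* Part 1 is Theorem 4, with $w_0$ the binary symmetric channel of crossover probability $\epsilon$.

For part 2, note that $I(\mu)$ is the output entropy rate minus the expectation of a local function. It is affine and upper semicontinuous, so it has ergodic maximizers.

Put $3\kappa=\mathsf c(\epsilon)/4-\mathsf c(\epsilon_1)$, and let $\mu$ be any optimal stationary input. Following the idea of Peierls [21], we remove the large components of the noisy set by flipping domains. We then write new data in the freed area.

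*Step 1: counting components.* Let $U$ be a finite component of the noisy set. Each unit square has an even number of walls among its four edges, and these all belong to one component. Hence there is a function $s_U:\mathbb Z^2\to\{\pm1\}$, equal to 1 far away, that changes sign exactly across the walls in $U$. The *mark* of $U$ is the restriction of $s_U$ to the complement of $U$.

Suppose $|U|=k$. Since $U$ is a union of squares of side $2r+1$, each of its maximal horizontal or vertical runs has at least that length. So $U$ has at most $2k/r$ boundary edges, and at most $2^{2k/r}$ possible marks.

Partition the plane into $r\times r$ blocks. Each of the squares contains the block of its center and lies within the nine blocks around that center. Thus $U$ meets a connected set of at most $9k/r^2$ blocks. If $U$ contains a given site, there are $e^{O(k/r^2)}$ choices for this set. Given the blocks, $U$ is determined by the endpoints of its horizontal runs, which are at most $k/r$ sites out of at most $9k$.

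The number of marked components of size $k$ through a given site is therefore $e^{O(k\log r/r)}$. For large $r$ it is at most $e^{\kappa k/2}$.

*Step 2: changing the input.* Let $X$ have law $\mu$ on a large square $\Lambda$ and equal $+1$ outside. Observe the output $Y$ on the square $\Lambda^+$ obtained by enlarging $\Lambda$ by $r+3$. This square contains $\mathcal N(X)$.

Fix $L$. Let $\mathcal S$ be the set of marked components with at least $L$ sites, let $\Delta$ be their union, and let $s$ be the product of their functions $s_U$. Then $\mathcal S$ determines $s$ outside $\Delta$. Also, $s\chi(X)$ is constant on each component of $\Delta$.

Call a point of $2\mathbb Z^2$ a *data site* if its distance from the complement of $\Delta$ is at least 3. By the boundary estimate in Step 1, there are at least $(1/4-O(1/r))|\Delta|$ data sites. Define $X'$ to be

- $sX$ outside $\Delta$;
- new independent uniform bits at the data sites;
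- $s\chi(X)$ on the rest of $\Delta$.

We claim that $\chi(X')=s\chi(X)$. Consider the window centered at $v$.

If the window is disjoint from $\Delta$, then $s$ is constant on it, and the claim holds at $v$. If it lies in $\Delta$, it has at most four data sites, and its other entries equal $s_v\chi_v(X)$.

Otherwise the window meets both $\Delta$ and its complement. It then contains no data site. It also contains no endpoint of a wall, since it would then lie inside a single component. So $s$ and $\chi(X)$ are constant on it. On this window, $X'$ is obtained from $s_vX$ by changing some entries to the majority value, and the claim again holds.

It follows that $\mathcal N(X')=\mathcal N(X)\setminus\Delta$.

*Step 3: comparing information.* Let $Y'$ be the output for $X'$. We can couple it with $Y$ so that $Y'=sY$ outside $\Delta$. At the data sites it carries independent uniform bits with crossover probability $\epsilon$. Let $C^+$ be the largest mutual information between any input and its output on $\Lambda^+$. Then

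$$C^+\ge I(X';Y'|\mathcal S)\ge I(X;Y_{\Lambda^+\setminus\Delta}|\mathcal S)+\big(\tfrac14-O(1/r)\big)\mathsf c(\epsilon)\,\mathbb E|\Delta|.$$

For the original input, all sites of $\Delta$ have crossover probability $\epsilon'$. Hence

$$I(X;Y)\le H(\mathcal S)+I(X;Y_{\Lambda^+\setminus\Delta}|\mathcal S)+\mathsf c(\epsilon')\,\mathbb E|\Delta|.$$

By Gibbs' inequality and Step 1,

$$H(\mathcal S)\le\kappa\,\mathbb E|\Delta|+\log\sum_{\mathcal S}e^{-\kappa|\Delta|}\le\kappa\,\mathbb E|\Delta|+|\Lambda^+|\sum_{k\ge L}e^{-\kappa k/2}.$$

For large $r$, these three inequalities combine to give

$$\kappa\,\mathbb E|\Delta|\le C^+-I(X;Y)+|\Lambda^+|\sum_{k\ge L}e^{-\kappa k/2}.$$

By (5) and the optimality of $\mu$, we have $C^+-I(X;Y)=o(|\Lambda|)$. Whether a site lies in a component of size at least $L$ is a local event. Letting $\Lambda$ grow, we obtain

$$\mu\{0\text{ lies in a component of size at least }L\}\le\alpha\,e^{-\kappa L/2},\tag{14}$$

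where $\alpha$ depends only on $\kappa$.

*Step 4: long-range order.* By (14), all components are finite almost surely. If $\chi_0\ne\chi_v$, then some $s_U$ equals $-1$ at $0$ or at $v$. If $s_U(0)=-1$, then $U$ meets both horizontal half-axes. It therefore contains a site $(j,0)$ with $j\ge0$, and has size at least $\max(j,r^2)$. So for large $r$ and all $v$,

$$\mu\{\chi_0\ne\chi_v\}\le2\alpha\sum_{j\ge0}e^{-\kappa\max(j,r^2)/2}\le\frac14.$$

Thus $\mathbb E[\chi_0\chi_v]\ge1/2$. If $\mu$ is ergodic, the mean ergodic theorem gives $(\mathbb E\chi_0)^2\ge1/2$.

Finally, apply the inverse of nine binary symmetric channels of crossover probability $\epsilon$ to the majority function. The result is an odd function $f$, independent of $r$, with $\mathbb E[f(Y)|X]=\chi_0(X)$ whenever the window at the origin misses $\mathcal N(X)$. By (14), the window meets $\mathcal N(X)$ with probability at most $9\alpha e^{-\kappa r^2/2}$. So $\mathbb Ef(Y)\ne0$ for large $r$. Negating the input preserves optimality and changes the sign of this expectation. ∎

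## VI. A Two-Dimensional Channel with Closed-Form Capacity

Theorem 4 passes from a channel to a spin system. We now go in the other direction.

Each cell of $\mathbb Z^d$ is given a polarity $\sigma_v\in\{\pm1\}$ and a level. Writing flips the polarities independently with probability $\epsilon$, producing a field $\tau$ that the receiver observes. Each level passes through a discrete memoryless channel $V$ of capacity $C_V$. The result is then erased with probability $e(\tau_{v+N})$, independently given $\tau$, where $e:\{\pm1\}^N\to[0,1]$.

Define the interaction $u_{v+N}=C_V\,e(\tau_{v+N})$. Up to a constant and a regrouping of terms, every finite-range interaction of $\pm1$ spins has this form.

**Theorem 7.** *For all sufficiently small $\epsilon$, this channel has capacity*

$$C=C_V-h_2(\epsilon)+\mathcal P(u).$$

*The laws of $\tau$ under optimal stationary inputs are exactly the stationary Gibbs measures of $u$.*

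*In particular, let $d=2$, and let the erasure probability be $\gamma\in[0,1]$ times the fraction of the four neighbors with opposite written polarity. Put $J=\gamma C_V/4$. If $\epsilon\le e^{-8J}/50$, then*

$$C=C_V-2J-h_2(\epsilon)+\log2+\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\big[\cosh^22J-\sinh2J\,(\cos\omega_1+\cos\omega_2)\big]\,d\omega_1\,d\omega_2.\tag{15}$$

*Proof.* Consider a stationary input under which $\tau$ has law $\nu$. The polarities convey information at rate $\bar H(\nu)-h_2(\epsilon)$. Given $\tau$, the levels see independent channels of capacities $C_V(1-e(\tau_{v+N}))$. By the chain rule, the information rate is at most

$$\bar H(\nu)-h_2(\epsilon)+C_V-\nu(u)=C_V-h_2(\epsilon)+\mathcal P(u)-\mathsf d(\nu|u).$$

Equality holds when the levels are i.i.d., optimal for $V$ and independent of $\sigma$.

It remains to produce each stationary Gibbs measure $\nu$ as the law of $\tau$. This is the decomposition property of [10]–[12]. We recall an argument through zeros, in the manner of [12], to obtain the constant.

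Apply the inverse of the write channel to the marginals of $\nu$. The resulting signed measures are consistent, stationary and of total mass one, so only positivity is needed. Condition on the spins outside a finite set $\Lambda$, and write $\sigma^T$ for $\sigma$ flipped on $T$. It suffices to show that

$$F(z)=\sum_{T\subseteq\Lambda}\frac{\nu(\sigma^T_\Lambda|\sigma_{\Lambda^c})}{\nu(\sigma_\Lambda|\sigma_{\Lambda^c})}\prod_{v\in T}z_v$$

is positive when every $z_v=-\epsilon/(1-\epsilon)$.

Each coefficient of $F$ is a product over interaction terms. Each term alone defines a multi-affine polynomial with constant coefficient 1. These polynomials have no zeros in some fixed polydisc $|z_v|<\varrho$.

Asano's contraction lemma [22] states that if $a+bz+cz'+dzz'$ has no zeros for $|z|<r_1$ and $|z'|<r_2$, then $a+dz$ has none for $|z|<r_1r_2$. Multiply the polynomials of the terms, in separate variables, and contract the variables belonging to each site. The result is $F$. Hence $F$ has no zeros for $|z_v|<\varrho^n$, where $n$ is the number of terms containing a site. Since $F(0)=1$, positivity follows when $\epsilon/(1-\epsilon)<\varrho^n$.

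In the special case, the energy is $J\sum(1-\tau_v\tau_{v'})$, summed over edges. So $n=4$, and the polynomial of an edge is $1+e^{\pm2J}(z+z')+zz'$. We may take $\varrho=0.4\,e^{-2J}$, and the stated bound on $\epsilon$ gives $\epsilon/(1-\epsilon)<\varrho^4$. Onsager's formula [23] for the pressure now gives (15). ∎

For example, let $V$ be noiseless with six levels, and let $\epsilon\le1/1800$. Then (15) holds for all $\gamma\in[0,1]$. The capacity has a logarithmically divergent second derivative in $\gamma$ at $\gamma=2\log(1+\sqrt2)/\log6<1$, which is the Ising critical point.

## VII. Concluding Remarks

For the two classes studied here, Muroga's formula remains exact under weak memory and determines a unique optimal stationary input. In two dimensions, stronger memory can destroy uniqueness, even for binary channels with positive transition probabilities. Three questions remain.

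*a) Equal insertion and deletion probabilities.* We have not made $\delta_0$ explicit, and Corollary 5 does not cover the regime $p_i=p_d\to0$ emphasized in [1]. In that regime the bursts occupy half of the sites and are not a weak perturbation.

*b) Soft outputs.* Theorem 4 needs equal alphabet sizes. With more outputs than inputs, the optimality conditions no longer reduce to two matrix inversions.

*c) Physical read channels.* The channels in Sections V and VI were constructed for the proofs. We do not know whether a linear two-dimensional interference channel with binary inputs and Gaussian noise can have several optimal stationary outputs.

## Appendix: Proof of Proposition 3 for Burst Channels

For an interval $S$ of length $\ell$, put $K_S=z_\ell V_\ell(w_0^{-1})^{\otimes\ell}$. Let $a_\Lambda$ be the total weight of the burst configurations in $\Lambda$. The first identity in (9) follows. Since $\Gamma R\le R_*$, both $\|K\|_R$ and $\|K^\top\|_R$ are at most $\delta$.

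The remaining assertions use an exchange of two samples, as in disagreement percolation [24]. Fix the input, and assume $\delta\le\frac14\log R_*$.

**Common cuts.** Call a bond between adjacent sites *cut* if no burst contains both sites. Let $E$ be a set of $k$ consecutive bonds in an interval, and let $n_E$ be the number of them that are not cut. Any given collection of bursts is present with probability at most $\prod z_{|S|}$. Therefore

$$\mathbb E\,R_*^{n_E}\le\prod_{S\text{ containing a bond of }E}\big(1+z_{|S|}R_*^{|S|}\big)\le e^{\delta k},$$

and $\Pr(n_E\ge k/2)\le R_*^{-k/4}$. Consequently, two configurations on intervals containing $E$ have a common cut in $E$, except with probability $\vartheta_k=2R_*^{-k/4}$. This holds whatever their joint law. It has two consequences.

(a) *If two intervals contain $E$ and have the same right endpoint, their output laws to the right of $E$ are within $\vartheta_k$ in total variation.* Take independent samples of the bursts and outputs on the two intervals. Exchange their parts to the right of the first common cut in $E$. Weights factorize at cuts, so this exchange preserves the joint law, which proves the claim. The mirror-image statement also holds.

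(b) *Divide an interval into consecutive parts $I_1,I_2,I_3$, with $E$ inside $I_2$. Let $Y'$ be a copy of $Y$ that is conditionally independent of $Y$ given $Y_{I_2}$. Then the laws of $(Y_{I_1},Y_{I_2},Y_{I_3})$ and $(Y_{I_1},Y_{I_2},Y'_{I_3})$ are within $\vartheta_k$.* Sample the bursts along with each copy and make the same exchange. The probability of a pair is the product of its two individual probabilities divided by $\Pr(Y_{I_2}=y_{I_2})$. The exchange preserves both this product and $y_{I_2}$, which proves the claim.

**The noise entropy.** Write $H[a,b]$ for the output entropy of $W_{[a,b]}$ at the fixed input, with value zero for an empty interval. Define $h_{\{1\}}=H[1,1]-H_0$ and, for $n\ge2$,

$$h_{\{1,\dots,n\}}=H[1,n]-H[1,n-1]-H[2,n]+H[2,n-1].\tag{16}$$

The second identity in (9) follows by telescoping.

Let $n\ge12$ and $j=\lfloor n/3\rfloor$. For $a\in\{1,2\}$ and $b\in\{n-1,n\}$, divide $[a,b]$ into

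$$I_1=[a,j],\qquad I_2=[j+1,2j],\qquad I_3=[2j+1,b].$$

Each part contains at least $j-2$ bonds. By Fano's inequality, two laws on at most $m^n$ points that are within $\vartheta_{j-2}$ have entropies within $O(R_*^{-n/13})$. Thus (b) gives

$$H[a,b]=H(Y_{I_1\cup I_2})+H(Y_{I_2\cup I_3})-H(Y_{I_2})+O(R_*^{-n/13}).$$

By (a), and up to errors of the same order, the first entropy does not depend on $b$ and the other two do not depend on $a$. They therefore cancel in (16). Hence $\|h_{\{1,\dots,n\}}\|=O(R_*^{-n/13})$, with a constant depending only on $m$ and $R_*$.

For fixed $n$, a burst occurs in $[1,n]$ with probability at most $n\delta$. So each member of $h$ tends to zero uniformly as $\delta\to0$. Since $R=R_*^{1/14}$, dominated convergence gives $\|h\|_R\to0$.

**The coupling.** By the renewal theorem, the true channel is the local limit of $W_{[-k,k]}$ as $k\to\infty$. Apply (a) at both ends of $[1,n]$. On $[\sqrt n,\,n-\sqrt n]$, the output laws of $W_{[1,n]}$ and of the true channel are then within $o(1)$ in total variation, uniformly in the input. A maximal coupling on this interval leaves $o(n)$ expected disagreements. ∎

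## References

[1] P.-M. Nguyen and M. A. Armand, "On capacity formulation with stationary inputs and application to a bit-patterned media recording channel model," arXiv:1509.02297, 2015.

[2] M. Mushkin and I. Bar-David, "Capacity and coding for the Gilbert–Elliott channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[3] H. H. Permuter, H. Asnani and T. Weissman, "Capacity of a POST channel with and without feedback," arXiv:1309.5440.

[4] P. O. Vontobel, A. Kavčić, D. M. Arnold and H.-A. Loeliger, "A generalization of the Blahut–Arimoto algorithm to finite-state channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] C. Wu, G. Han, V. Anantharam and B. Marcus, "A deterministic algorithm for the capacity of finite-state channels," arXiv:1901.02678.

[6] J. Chen and P. H. Siegel, "On the symmetric information rate of two-dimensional finite-state ISI channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

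[7] M. Molkaraie and H.-A. Loeliger, "Monte Carlo algorithms for the partition function and information rates of two-dimensional channels," arXiv:1105.5542.

[8] S. Muroga, "On the capacity of a discrete channel, I," *J. Phys. Soc. Japan*, vol. 8, 1953.

[9] T. Lutz, "Various views on the trapdoor channel and an upper bound on its capacity," arXiv:1401.4575.

[10] B. Hajek and T. Berger, "A decomposition theorem for binary Markov random fields," *Ann. Probab.*, vol. 15, 1987.

[11] L. A. Bassalygo and R. L. Dobrushin, "ε-entropy of a Gibbs field," *Probl. Inf. Transm.*, vol. 23, 1987.

[12] C. M. Newman, "Decomposition of binary random fields and zeros of partition functions," *Ann. Probab.*, vol. 15, 1987.

[13] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed. De Gruyter, 2011.

[14] D. Ruelle, *Thermodynamic Formalism*. Addison-Wesley, 1978, Ch. 5.

[15] A. R. Iyengar, P. H. Siegel and J. K. Wolf, "Write channel model for bit-patterned media recording," arXiv:1010.4603.

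[16] A. Mazumdar, A. Barg and N. Kashyap, "Coding for high-density recording on a 1-D granular magnetic medium," arXiv:1012.1895.

[17] R. Burton and J. E. Steif, "Non-uniqueness of measures of maximal entropy for subshifts of finite type," *Ergodic Theory Dynam. Systems*, vol. 14, 1994.

[18] P. Cartier and D. Foata, *Problèmes combinatoires de commutation et réarrangements*, Lecture Notes in Math. 85. Springer, 1969.

[19] G. X. Viennot, "Heaps of pieces, I: Basic definitions and combinatorial lemmas," in Lecture Notes in Math. 1234. Springer, 1986.

[20] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, 2005.

[21] R. Peierls, "On Ising's model of ferromagnetism," *Proc. Cambridge Philos. Soc.*, vol. 32, 1936.

[22] D. Ruelle, "Extension of the Lee–Yang circle theorem," *Phys. Rev. Lett.*, vol. 26, 1971.

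[23] L. Onsager, "Crystal statistics. I," *Phys. Rev.*, vol. 65, 1944.

[24] J. van den Berg, "A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet," *Commun. Math. Phys.*, vol. 152, 1993.
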